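\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\osc}{\mathsf{osc}}
\newcommand{\vol}{\mathsf{vol}}
\newcommand{\Rf}{\mathsf{R}_n^{\mathrm{fwd}}}
\newcommand{\Ri}{\mathsf{R}_n^{\mathrm{inv}}}

\title{When Does Cycle Consistency Help?\\ Minimax Rates for Invertible Regression in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

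\begin{abstract}
Many learning tasks call for a map together with its inverse. On the line, invertibility means monotonicity, which is known to speed up estimation. Whether it does so in higher dimensions was studied by Okuno and Imaizumi, who found no gain for bi-Lipschitz maps of the plane. This work answers the question in every dimension $d\geq2$ and for all H\"older exponents up to one. For homeomorphisms of the cube that are $\alpha$-H\"older and have a $\beta$-H\"older inverse, we determine the minimax risks of estimating the map and its inverse, up to logarithmic factors. Invertibility improves the exponent of the regression rate exactly when $\beta>(d-1)/(d-\alpha)$. In particular, a map with no prescribed modulus of continuity can be learned at a polynomial rate if and only if $\beta>(d-1)/d$. The optimal rates are attained by any pair of maps in the two H\"older classes that fits the data at all scales and is approximately cycle consistent. They are also attained by an exact bijection computable in quadratic time. The lower bounds use self-affine homeomorphisms, together with a random warp that hides a large change of the inverse from the data.
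\end{abstract}

\section{Introduction}

Invertible maps appear throughout machine learning, for instance in normalizing flows \citep{papamakarios}, inverse problems \citep{ardizzone}, and image registration \citep{christensen}. A common way to learn one is to train a forward and a backward model and require them to be consistent with each other \citep{zhu,xia}. Such a constraint shrinks the hypothesis class, so one may hope that it reduces the amount of data needed.

In one dimension it does. The minimax squared error for $\alpha$-H\"older regression on $[0,1]^d$ is of order $n^{-2\alpha/(2\alpha+d)}$ \citep{stone}. A homeomorphism of the interval is monotone, and can be estimated at rate $n^{-2/3}$ however small $\alpha$ is \citep{chzhang}. \citet{okuno} asked whether invertibility acts as a shape constraint in several variables too, and how well the inverse can be estimated. For bi-Lipschitz maps of a square they obtained the ordinary Lipschitz rate, up to logarithms, so that invertibility brings no gain. Their analysis leaves out dimensions $d\geq3$. It also leaves out maps rougher than Lipschitz, which is where the one-dimensional gain occurs.

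We resolve both cases. Suppose that the regression function is $\alpha$-H\"older and its inverse is $\beta$-H\"older, and set
\begin{equation}\label{eq:kappa}
s(b):=d-\frac{d-1}{b},\qquad \kappa(a,b):=a+\max\{a,s(b)\}.
\end{equation}
We show that, up to logarithmic factors, the minimax squared errors are
\[
n^{-\frac{\kappa(\alpha,\beta)}{2\alpha+d}}\quad\text{for the map},\qquad\qquad
n^{-\frac{\alpha\kappa(\beta,\alpha)}{2\alpha+d}}\quad\text{for its inverse}.
\]
Thus for $d\geq2$ invertibility alone does not improve the exponent, whereas a sufficiently regular inverse does. The bi-Lipschitz class lies on the boundary between the two regimes.

Our contributions are as follows.
\begin{itemize}
\item In Section \ref{sec:regularity} we show that approximate cycle consistency with a $b$-H\"older map forces smoothness of order $s(b)$ on average. We construct homeomorphisms showing that this order is sharp.
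\item In Section \ref{sec:estimators} we give estimators that attain both rates simultaneously. One needs only approximate cycle consistency. Another is an explicit bijection.
\item In Section \ref{sec:rates} we give matching lower bounds for every $d\geq2$ and every pair of exponents. For bi-Lipschitz maps both risks are of exact order $n^{-2/(2+d)}$.
\end{itemize}

\section{Background and Preliminaries}

\subsection{Notations}

Throughout, $d\geq2$, $Q=[0,1]^d$, $|\cdot|$ is the maximum norm, and $e_1,\dots,e_d$ is the standard basis. For a map $u$ on $Q$ and $a\in[0,1]$, let
\[
\|u\|_2^2:=\int_Q|u(x)|^2\,dx,\qquad [u]_a:=\sup_{x\neq x'}\frac{|u(x)-u(x')|}{|x-x'|^a},
\]
and let $\osc(u,C):=\sup_{x,x'\in C}|u(x)-u(x')|$. We will use the elementary inequality
\begin{equation}\label{eq:interp}
[u]_a\leq[u]_0^{1-a}[u]_1^a.
\end{equation}
All cubes and boxes are axis-parallel. For a box $D$, its dilate by the factor $t$ about its center is $D[t]$. A \emph{stretch} is an affine map whose linear part is diagonal with positive entries. We write $\cD_j$ for the partition of $[0,1)^d$ into half-open cubes of side $2^{-j}$.

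Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the fixed parameters of the problem. We write $A\approx B$ if both $A/B$ and $B/A$ are bounded by a constant times a fixed power of $\log n$. The sample size $n$ is always sufficiently large.

\subsection{Invertible Regression}

Fix $L>1$. Let $\cF_a$ be the class of continuous maps $f:Q\to Q$ with $[f]_a\leq L$. Note that $\cF_0$ contains every continuous self-map of $Q$.

\begin{definition}[Bi-H\"older class]
For $\alpha\in[0,1]$ and $\beta\in(0,1]$, let $\cH_{\alpha,\beta}$ be the set of homeomorphisms $f$ of $Q$ such that $f\in\cF_\alpha$ and $f^{-1}\in\cF_\beta$.
\end{definition}

For an unknown $f\in\cH_{\alpha,\beta}$ we observe
\[
Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n.
\]
The $X_i$ are i.i.d.\ with a density on $Q$ that takes values in $[1/c_0,c_0]$. The $\xi_i$ are i.i.d.\ $N(0,\sigma^2I_d)$ with $\sigma>0$, and are independent of the $X_i$. The forward and inverse minimax risks are
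\[
\Rf:=\inf_{\hat f}\sup_{f\in\cH_{\alpha,\beta}}\EE\|\hat f-f\|_2^2,\qquad
\Ri:=\inf_{\hat g}\sup_{f\in\cH_{\alpha,\beta}}\EE\|\hat g-f^{-1}\|_2^2.
\]
The infima range over all estimators. Our upper bounds will hold even under the requirement $\hat g=\hat f^{-1}$.

\section{Regularity of Cycle Consistent Maps}\label{sec:regularity}

We start with two deterministic results, which explain the exponent $\kappa$ in \eqref{eq:kappa}.

\subsection{An Oscillation Inequality}

\begin{proposition}[Smoothness from cycle consistency]\label{prop:osc}
Let $a\in[0,1]$, $b\in(0,1]$ and $h=2^{-j}$. If $f\in\cF_a$ and $g\in\cF_b$ satisfy $\|g\circ f-\id\|_\infty\leq h$, then
\[
h^d\sum_{C\in\cD_j}\osc(f,C)\lesssim h^{\max\{a,s(b)\}},\qquad
h^d\sum_{C\in\cD_j}\osc(f,C)^2\lesssim h^{\kappa(a,b)}.
\]
\end{proposition}

The proof is in Appendix \ref{app:osc}. Each level set of a coordinate of $f$ lies close to the image of a hyperplane under $g$, and hence meets few cubes.

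\begin{remark}[Equal dimensions are needed]
For any function $u$, the map $x\mapsto(x,u(x))\in\RR^{d+1}$ has a $1$-Lipschitz left inverse. So with a single extra output coordinate, a regular left inverse gives no additional smoothness.
\end{remark}

\subsection{Extremal Homeomorphisms}

Under the two H\"older conditions, a cube of side $\epsilon$ can be drawn out to length $\epsilon^a$ and thinned to width $\epsilon^{1/b}$. There is room in $Q$ for about $\epsilon^{-a-(d-1)/b}$ such tubes, and that many cubes have total volume $\epsilon^{s(b)-a}$. The next result shows that volume is the only obstruction. Here $\approx$ refers to powers of $\log(1/\epsilon)$.

\begin{proposition}[Cubes to tubes]\label{prop:tubes}
Fix $a\in[0,1]$, $b\in(0,1]$ and $\eta>0$. For every small $\epsilon>0$ there is a homeomorphism $F$ of $Q$, equal to the identity on $\partial Q$, with the following properties.
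\begin{enumerate}
\item $[F]_a\leq1+\eta$ and $[F^{-1}]_b\leq1+\eta$.
\item There is a family of cubes with disjoint interiors, common side $r$ and total volume $v$, on each of which $F$ is a stretch. Their images have common sides $\ell_1,\dots,\ell_d$, and
\[
r\approx\epsilon,\qquad \ell_1\approx\epsilon^a,\qquad \ell_2\approx\min_i\ell_i\approx\epsilon^{1/b},\qquad v\approx\epsilon^{(s(b)-a)_+}.
\]
\end{enumerate}
In particular, $v\ell_1^2\approx\epsilon^{\kappa(a,b)}$.
\end{proposition}

See Appendix \ref{app:tubes} for the proof. It moves boxes past one another, which is impossible when $d=1$.

\subsection{Relation to Past Works}

\paragraph{Invertible regression.} The closest work is \citet{okuno}, which treats $d=2$ and $\alpha=\beta=1$. Their estimator is built from planar level sets and is asymptotically almost everywhere invertible. If computation is ignored, the case $\alpha=\beta=1$ in higher dimensions needs only a short projection argument (Appendix \ref{app:lip}). The main work here concerns the other exponents.

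\paragraph{Regularity of inverses.} Inverses of Lipschitz homeomorphisms have bounded variation, and much more is known \citep{hko,chm}. Proposition \ref{prop:osc} is a H\"older counterpart that tolerates approximate inverses. Covering H\"older images of hypersurfaces, and the threshold $(d-1)/d$, are familiar from the study of the Brouwer degree \citep{olbermann,delellis}. Proposition \ref{prop:tubes} is an anisotropic version of classical Cantor-type constructions, such as that of \citet{gehring}.

\paragraph{Statistical tools.} The rate $n^{-1/d}$ that we obtain at $(\alpha,\beta)=(0,1)$ is known for the larger class of bounded functions of bounded variation \citep{delalamo}; see \citet{sadhanala} and \citet{hutter} for the discrete setting. Multiscale residual constraints are taken from \citet{nemirovski} and \citet{delalamo}, and the intersection of confidence intervals from \citet{goldenshluger}. Relaxing an invertible map to a pair of maps from prescribed classes, tied by a cycle condition, follows \citet{zhu} and \citet{zhang}. Our inverse lower bound combines moment matching \citep{lns,cailow} with a signed variant of information percolation \citep{polyanskiy}.

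\section{Estimating a Map and Its Inverse}

\subsection{Cycle Consistent Estimators}\label{sec:estimators}

Let $J$ be the largest integer with $2^{-J}\geq(16c_0\log n/n)^{1/(2\alpha+d)}$, and put
\[
\tau:=2^{-J},\qquad t_j:=\sigma\big(8c_02^{jd}\log n/n\big)^{1/2},\quad 0\leq j\leq J.
\]
Then $t_J\asymp\tau^\alpha$. Let $N_C$ be the number of design points in $C$, and let $\bar Y_C$ be the average of their responses. Empty averages are zero.

\begin{definition}[Admissible pair]\label{def:admissible}
A pair $(\hat f,\hat g)\in\cF_\alpha\times\cF_\beta$ is admissible if
\[
\|\hat g\circ\hat f-\id\|_\infty\leq\tau,\qquad \|\hat f\circ\hat g-\id\|_\infty\leq\tau^\alpha,
\]
and, for all $j\leq J$ and $C\in\cD_j$,
\[
\Big|\frac1{N_C}\sum_{i:X_i\in C}\big(Y_i-\hat f(X_i)\big)\Big|\leq2t_j.
\]
\end{definition}

Neither member of an admissible pair has to be invertible. The next estimator is exactly invertible, and is computed without searching a function class.

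\begin{definition}[Slab bijection]\label{def:slab}
Construct a map $\hat f$ in three steps.
\begin{enumerate}
\item For $C\in\cD_J$, let $C_j\in\cD_j$ contain $C$, and let $I_j:=\{y:|y-\bar Y_{C_j}|\leq2t_j\}$. Take the smallest $j$ for which the box $\bigcap_{i=j}^JI_i$ is nonempty. Let $\tilde f(C)$ be its center, clipped coordinatewise to $Q$.
\item Form a bipartite multigraph on a source copy and a target copy of $\cD_J$. Each source cube $C$ owns one edge, to a target cube whose closure contains $\tilde f(C)$. Each target cube $D$ owns one edge, to a source cube $C$ for which $\tilde f(C)$ is closest to the center of $D$.
\item Cut each cube along the first coordinate into nonempty half-open slabs, one per incident edge. Give the edge that it owns at least a fraction $1-1/n$ of its volume. For each edge, let $\hat f$ be the stretch from its source slab onto its target slab. On $Q\setminus[0,1)^d$, let $\hat f=\id$.
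\end{enumerate}
\end{definition}

The source slabs partition $[0,1)^d$, and so do the target slabs. Hence $\hat f$ is a bijection of $Q$. Since $\cD_J$ has at most $n$ cubes, $\hat f$ and $\hat f^{-1}$ can be computed with $O(n^2)$ arithmetic operations.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $f\in\cH_{\alpha,\beta}$. With probability at least $1-(2d+1)/n$, the pair $(f,f^{-1})$ is admissible, and every admissible pair satisfies
\[
\|\hat f-f\|_2^2\lesssim\tau^{\kappa(\alpha,\beta)}
\qquad\text{and, if $\alpha>0$,}\qquad
\|\hat g-f^{-1}\|_2^2\lesssim\tau^{\alpha\kappa(\beta,\alpha)}.
\]
When $d=2$ and $\max\{\alpha,\beta\}=1$, the first bound is multiplied by $\log n$. On the same event, these bounds also hold for the slab bijection $\hat f$ with $\hat g=\hat f^{-1}$.
\end{theorem}

The proof is in Appendix \ref{app:upper}.

\begin{remark}[Expected risk and proper estimation]\label{rem:proper}
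All maps above take values in $Q$, so the exceptional event adds only $O(1/n)$ to the expected errors. One can also arrange that $\hat f\in\cH_{\alpha,\beta}$. Fix a sequence that is dense in $\cH_{\alpha,\beta}$ for the uniform norm. Output its first member that forms an admissible pair with its inverse, or the identity if there is none. Such a member exists on the event used in the proof, because there $f$ meets the residual constraints with $t_j$ in place of $2t_j$.
\end{remark}

\subsection{Minimax Estimation Rates}\label{sec:rates}

Our main result states that neither exponent can be improved.

\begin{theorem}[Minimax rates]\label{thm:main}
Let $d\geq2$, $L>1$, $\alpha\in[0,1]$ and $\beta\in(0,1]$. Then
\[
\Rf\approx n^{-\frac{\kappa(\alpha,\beta)}{2\alpha+d}}
\qquad\text{and, if $\alpha>0$,}\qquad
\Ri\approx n^{-\frac{\alpha\kappa(\beta,\alpha)}{2\alpha+d}}.
\]
If $\alpha=\beta=1$, then $\Rf\asymp\Ri\asymp n^{-2/(2+d)}$. In all cases, a single estimator with values in $\cH_{\alpha,\beta}$ and its inverse attain the stated rates.
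\end{theorem}

The proof is in Appendix \ref{app:main}. The forward lower bound applies Assouad's lemma to local perturbations of the map in Proposition \ref{prop:tubes}. The inverse lower bound needs another device. A large change of $f^{-1}$ at a point changes $f$ along an entire tube, and averaging along that tube would detect it. We therefore encode the change as the sign of a fine ripple, and warp the input at random so that this sign cannot be recovered.

\begin{corollary}[When invertibility helps]
The exponent of $\Rf$ exceeds the unconstrained exponent $2\alpha/(2\alpha+d)$ if and only if $\beta>(d-1)/(d-\alpha)$.
\end{corollary}

Indeed, both conditions are equivalent to $s(\beta)>\alpha$.

\begin{remark}[Special cases]
For $\alpha=0$ the forward rate is $n^{-s(\beta)_+/d}$, which decays polynomially exactly when $\beta>(d-1)/d$. For $\alpha=\beta$ the two rates are $n^{-2\alpha/(2\alpha+d)}$ and $n^{-2\alpha^2/(2\alpha+d)}$. For $\beta=1$ and $0<\alpha<1$,
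\[
\Rf\approx n^{-\frac{1+\alpha}{2\alpha+d}},\qquad \Ri\approx n^{-\frac{2\alpha}{2\alpha+d}}.
\]
So the Lipschitz inverse is harder to learn than the rough forward map. In the plane, a Lipschitz inverse yields the Lipschitz forward rate $n^{-1/2}$ for every $\alpha$.
\end{remark}

\section{Conclusion}

We determined the minimax exponents for learning a bi-H\"older homeomorphism and its inverse in every dimension $d\geq2$. A regular inverse speeds up regression above an explicit threshold, and approximate cycle consistency suffices to obtain the full gain. The exact logarithmic factors remain open outside the bi-Lipschitz case, and we have not treated smoothness above one. Our efficient bijection is discontinuous, and we do not know a polynomial-time estimator that attains these rates with values in $\cH_{\alpha,\beta}$.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:osc}}\label{app:osc}

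Fix a coordinate $k$ and a level $t\in[0,1]$. Cover $\{y\in Q:y_k=t\}$ by $O(h^{-(d-1)/b})$ sets of diameter at most $h^{1/b}$. If $f(x)$ and $f(x')$ belong to the same set, then
\[
|x-x'|\leq2h+|g(f(x))-g(f(x'))|\leq(L+2)h.
\]
Hence $\{x:f_k(x)=t\}$ meets $O(h^{-(d-1)/b})$ cubes of $\cD_j$. By continuity, $f_k(C)$ is an interval of length $\osc(f_k,C)$. Therefore
\[
\sum_{C\in\cD_j}\osc(f_k,C)=\int_0^1\#\{C\in\cD_j:t\in f_k(C)\}\,dt\lesssim h^{-(d-1)/b}.
\]
Summing over $k$ gives $h^d\sum_C\osc(f,C)\lesssim h^{s(b)}$. Both claims follow by combining this with $\osc(f,C)\leq Lh^a$. \qed

\subsection{Proof of Proposition \ref{prop:tubes}}\label{app:tubes}

For $a,b<1$ we use a recursive construction, whose H\"older constants are polylogarithmic, and then reduce the constants by tiling. The endpoint cases are treated in the last step.

\medskip\noindent\underline{Step 1 -- Side lengths:} Let $a,b<1$ and $H:=\lceil\log_2(1/\epsilon)\rceil\geq2$. Put $\mu:=a+(d-1)/b$ and $m_j:=\lfloor\mu j\rfloor$. Define
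\[
k_{j,1}:=\lfloor aj\rfloor,\qquad k_{j,i}:=\Big\lfloor\frac{m_j-k_{j,1}+i-2}{d-1}\Big\rfloor,\quad 2\leq i\leq d.
\]
Then $k_{0,i}=0$, $\sum_ik_{j,i}=m_j$, and $k_{j,i}=j/b+O(1)$ for $i\geq2$. Each $k_{j,i}$ is nondecreasing in $j$, because $m_{j+1}-m_j\geq1\geq k_{j+1,1}-k_{j,1}$. The increments $m_{j+1}-m_j$ belong to $\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$. So they are either all at most $d$ or all at least $d$, which gives
\begin{equation}\label{eq:count}
\sum_{j=0}^{H-1}\min\{d,m_{j+1}-m_j\}=\min\{dH,m_H\}.
\end{equation}

\noindent\underline{Step 2 -- One generation:} For each $j$, divide a source copy of $Q$ into $2^d$ equal cubes. Divide a target copy into equal boxes, with $2^{k_{j+1,i}-k_{j,i}}$ divisions in coordinate $i$. Select $2^{\min\{d,m_{j+1}-m_j\}}$ cells on each side and pair them.

There is a smooth diffeomorphism of $Q$, equal to the identity near $\partial Q$, that stretches $C[1/2]$ onto $D[1/2]$ for each selected pair $(C,D)$. To obtain it, join the source centers to the target centers by smooth paths in the interior of $Q$ that never collide. This is possible since $d\geq2$. Shrink the cubes $C[1/2]$, carry them along these paths, and expand them to the boxes $D[1/2]$. The boxes remain disjoint if they are shrunk enough. Extend their velocity fields by smooth cutoffs and take the flow. Only finitely many subdivision patterns occur as $j$ varies, so these diffeomorphisms can be chosen uniformly bi-Lipschitz.

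On $[-1,1]^d$, consider the radial map $z\mapsto\varrho(|z|)z/|z|$, where $\varrho$ interpolates linearly between $\varrho(0)=0$, $\varrho(1/2)=1-1/H$ and $\varrho(1)=1$. It fixes the boundary and is $O(H)$-bi-Lipschitz. Precede the diffeomorphism by a copy of the inverse radial map in each source cell, and follow it by a copy of the radial map in each target cell. The result is an $O(H^2)$-bi-Lipschitz homeomorphism $\Phi_j$ of $Q$. It fixes $\partial Q$ and stretches $C[1-1/H]$ onto $D[1-1/H]$ for each selected pair.

\medskip\noindent\underline{Step 3 -- Recursion:} Start from $F_0=\id$, with $Q$ as the only cube of level $0$. Suppose that $F_j$ stretches each level-$j$ cube $C$ onto a box $D$. Let $A_C$ and $A_D$ be the stretches from $Q$ onto these sets. Define $F_{j+1}:=A_D\circ\Phi_j\circ A_C^{-1}$ on each such $C$, and $F_{j+1}:=F_j$ elsewhere. This is a homeomorphism, since $\Phi_j$ fixes $\partial Q$. The cubes of level $j+1$ are the images under the maps $A_C$ of the cubes stretched by $\Phi_j$.

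Level-$j$ cubes have side $(1-1/H)^j2^{-j}$, and their images have sides $(1-1/H)^j2^{-k_{j,i}}$. For $j\leq H$ the prefactor is at least $1/4$. So the cubes of level $H$ and their images have the required sides. By \eqref{eq:count}, their total volume is of order
\[
2^{-(dH-m_H)_+}\asymp\epsilon^{(d-\mu)_+}=\epsilon^{(s(b)-a)_+}.
\]

The difference $F_{j+1}-F_j$ vanishes outside the interiors of the level-$j$ cubes. Likewise, $F_{j+1}^{-1}-F_j^{-1}$ vanishes outside the interiors of their images. These images have longest side $O(2^{-aj})$ and shortest side $\gtrsim2^{-j/b}$. Thus
\begin{align*}
[F_{j+1}-F_j]_0&\lesssim2^{-aj},& [F_{j+1}-F_j]_1&\lesssim H^22^{(1-a)j},\\
[F_{j+1}^{-1}-F_j^{-1}]_0&\lesssim2^{-j},& [F_{j+1}^{-1}-F_j^{-1}]_1&\lesssim H^22^{(1/b-1)j}.
\end{align*}
Applying \eqref{eq:interp} and summing over $j$ gives $[F_H-\id]_a+[F_H^{-1}-\id]_b\lesssim H^3$.

\medskip\noindent\underline{Step 4 -- Tiling:} Divide $Q$ into $M^d$ equal cubes, and let $F$ be a rescaled copy of $F_H$ on each. The displacements vanish on the boundaries of the tiles, so
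\[
[F-\id]_a\lesssim H^3M^{a-1},\qquad [F^{-1}-\id]_b\lesssim H^3M^{b-1}.
\]
Both are at most $\eta$ for some $M$ bounded by a fixed power of $H$. Since $[\id]_a=[\id]_b=1$, the first property holds. Tiling divides all side lengths by $M$ and preserves total volume, so the second holds as well.

\medskip\noindent\underline{Step 5 -- Endpoints:} For $a=b=1$, take the identity. Otherwise fix a small constant $c\in(0,1/2)$. Let $\zeta$ be the odd function on $[-1,1]$ that interpolates linearly between $\zeta(0)=0$, $\zeta(c)=c$ and $\zeta(1)=0$. For $\lambda\in(0,1]$ and $z=(z_1,z')\in[-1,1]^d$, consider
\[
z\longmapsto z-(1-\lambda)\min\{1,2-2|z'|\}\,\zeta(z_1)e_1.
\]
Its first coordinate has slope in $[\lambda,1+2c]$ with respect to $z_1$, and is $2c$-Lipschitz in $z'$. So this map is a $(1+4c)$-Lipschitz homeomorphism that fixes the boundary, and its inverse is $(2/\lambda)$-Lipschitz. On $[-c,c]^d$ it equals $\mathrm{diag}(\lambda,1,\dots,1)$. Tile $Q$ with copies of side $u$ and call the resulting map $\Sigma$. Then $[\Sigma]_1\leq1+4c$, and \eqref{eq:interp} gives
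\begin{equation}\label{eq:squeeze}
[\Sigma^{-1}-\id]_t\leq(cu)^{1-t}(3/\lambda)^t,\qquad 0\leq t<1.
\end{equation}

If $a=1$ and $b<1$, take $u=1/\lceil1/\epsilon\rceil$ and $\lambda=u^{1/b-1}$. At $t=b$, the bound \eqref{eq:squeeze} is at most $3c^{1-b}$. Let $F$ be $\Sigma$ with the roles of coordinates $1$ and $2$ exchanged, and use the central cubes of side $cu$. Their total volume is $c^d$.

If $b=1$ and $a<1$, take $u=1/\lceil\epsilon^{-a}\rceil$, $\lambda=\epsilon/u$ and $F=\Sigma^{-1}$. At $t=a$, the bound \eqref{eq:squeeze} is at most $3c^{1-a}$. Each tile contains a box with sides $c\epsilon,cu,\dots,cu$, on which $F$ is a stretch with linear part $\mathrm{diag}(1/\lambda,1,\dots,1)$. Pack these boxes with cubes of side $c\epsilon$. Their total volume is of order $\epsilon^{1-a}$.

In both cases the two properties hold once $c$ is small enough. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

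\underline{Step 1 -- The event:} There are at most $2\tau^{-d}\leq n$ cubes in $\bigcup_{j\leq J}\cD_j$. Each $C\in\cD_j$ has $\EE N_C\geq n2^{-jd}/c_0\geq16\log n$. By Chernoff's bound, $N_C\geq\EE N_C/2$ except with probability $n^{-2}$. Given the design, the average noise $\bar\xi_C$ satisfies $|\bar\xi_C|\leq\sigma(4\log n/N_C)^{1/2}$ except with probability $2dn^{-2}$. So with probability at least $1-(2d+1)/n$,
\[
N_C>0\quad\text{and}\quad|\bar\xi_C|\leq t_j\qquad\text{for all }j\leq J,\ C\in\cD_j.
\]
We work on this event, on which $(f,f^{-1})$ is admissible.

\medskip\noindent\underline{Step 2 -- Forward error:} For an admissible pair, let $\Delta(x):=|\hat f(x)-f(x)|$. Averaging over the design points of $C\in\cD_j$ gives
\[
\Delta(x)\leq3t_j+\osc(f,C)+\osc(\hat f,C),\qquad x\in C.
\]
For Definition \ref{def:slab}, regard $\tilde f$ as a piecewise constant map and let $\Delta(x):=|\tilde f(x)-f(x)|$ instead. If $\osc(f,C_j)\leq t_j$, then $f(x)\in I_i$ for all $i\geq j$, so $\Delta(x)\leq4t_j$. In any case $\Delta(x)\leq3t_J+L\tau^\alpha$, since the chosen center lies in $I_J$.

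For both estimators, therefore, $\sup\Delta\lesssim\tau^\alpha\asymp t_J$. Moreover, $\Delta>5t_j$ is possible only on cubes of $\cD_j$ where $f$, or the admissible map $\hat f$, oscillates by more than $t_j$. Proposition \ref{prop:osc} applies to both maps because $2^{-j}\geq\tau$. With $\gamma:=\max\{\alpha,s(\beta)\}$, it yields $\vol\{\Delta>5t_j\}\lesssim2^{-j\gamma}/t_j$. Since $t_{j+1}=2^{d/2}t_j$, we obtain
\[
\int_Q\Delta^2\lesssim t_0^2+\sum_{j=0}^Jt_j^2\,\vol\{\Delta>5t_j\}\lesssim t_0^2+t_0\sum_{j=0}^J2^{j(d/2-\gamma)}.
\]
Here $\gamma\leq1\leq d/2$. If $\gamma<d/2$, the last term is of order $t_J\tau^\gamma\asymp\tau^{\kappa(\alpha,\beta)}$. Equality $\gamma=d/2$ holds only when $d=2$ and $\max\{\alpha,\beta\}=1$, and then costs a factor $J+1\lesssim\log n$. Finally, $t_0^2\asymp\tau^{2\alpha+d}\leq\tau^{\kappa(\alpha,\beta)}$.

The slab bijection is within $\tau$ of $\tilde f$ outside a set of volume $1/n$. This adds $O(\tau^2+1/n)$ to the squared error, which is absorbed because $\kappa\leq2$.

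\medskip\noindent\underline{Step 3 -- Inverse error:} Let $\alpha>0$ and $g:=f^{-1}$. For an admissible pair,
\begin{equation}\label{eq:cycle}
|f(\hat g(y))-y|\lesssim\tau^\alpha,
\end{equation}
since the left side is at most $\|f-\hat f\|_\infty+|\hat f(\hat g(y))-y|$.

For the slab bijection, let $y$ lie in the slab of the edge owned by its target cube. A source cube $C'$ whose closure contains $g(y)$ satisfies $|\tilde f(C')-y|\lesssim\tau^\alpha$. Hence so does the source cube selected for that edge, which contains $\hat g(y)$. As $\sup\Delta\lesssim\tau^\alpha$, this proves \eqref{eq:cycle} outside a set of volume $1/n$.

Choose a dyadic $h=2^{-j}\asymp\tau^\alpha$ that bounds the left side of \eqref{eq:cycle}. Wherever \eqref{eq:cycle} holds, $\hat g(y)=g(y')$ for some $y'$ with $|y'-y|\leq h$. So $|\hat g(y)-g(y)|$ is at most the sum of $\osc(g,D)$ over the at most $3^d$ cubes $D\in\cD_j$ that equal or touch the cube of $y$. Proposition \ref{prop:osc}, with $f$ and $g$ exchanged, gives
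\[
\|\hat g-g\|_2^2\lesssim\frac1n+h^d\sum_{D\in\cD_j}\osc(g,D)^2\lesssim\tau^{\alpha\kappa(\beta,\alpha)}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

The upper bounds with logarithmic factors follow from Theorem \ref{thm:upper} and Remark \ref{rem:proper}. We prove the two lower bounds and then treat the bi-Lipschitz case. Put $\tau_0:=n^{-1/(2\alpha+d)}$.

We will use the following fact. If $u:\RR^d\to\RR^d$ is $c$-Lipschitz with $c<1$, then $\id+u$ is a homeomorphism of $\RR^d$, by the contraction principle. It is $(1+c)$-Lipschitz, and its inverse is $(1-c)^{-1}$-Lipschitz. If $u$ vanishes on the boundary of a box, then $\id+u$ maps that box onto itself. Each hypothesis below composes a map from Proposition \ref{prop:tubes}, or its inverse, with at most two such perturbations having $c\leq2d\eta$. We fix $\eta=\eta(d,L)$ so small that these compositions belong to $\cH_{\alpha,\beta}$.

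\subsubsection{The forward lower bound}\label{app:forward}

Take $F$ from Proposition \ref{prop:tubes} with $(a,b,\epsilon)=(\alpha,\beta,\tau_0)$. Let $\lambda:=\ell_1/r$, so that $nr^d(\lambda r)^2\approx1$. Subdivide its cubes into equal cubes $C$ of side $h\approx r$, with $nh^d(\lambda h)^2\leq1$. For bits $\omega_C\in\{0,1\}$, define
\[
\phi_\omega(x):=x+\eta\omega_C\,\mathrm{dist}(x,\partial C)e_1\quad\text{for }x\in C,
\]
and $\phi_\omega(x):=x$ outside these cubes. Then $f_\omega:=F\circ\phi_\omega\in\cH_{\alpha,\beta}$. On $C$ we have
\[
f_\omega(x)=F(x)+\eta\lambda\omega_C\,\mathrm{dist}(x,\partial C)e_1.
\]
Changing one bit changes $f_\omega$ on one cube only, by a squared $L^2$ distance of order $h^d(\lambda h)^2$. The Kullback--Leibler divergence between the corresponding laws of the data is $O(nh^d(\lambda h)^2)=O(1)$. There are $v/h^d$ bits, so Assouad's lemma \citep[Theorem 2.12]{tsybakov} gives
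\[
\Rf\gtrsim v(\lambda h)^2\approx v\ell_1^2\approx\tau_0^{\kappa(\alpha,\beta)}.
\]

\subsubsection{The inverse lower bound}

Let $\alpha>0$. Apply Proposition \ref{prop:tubes} with $(a,b,\epsilon)=(\beta,\alpha,\tau_0^\alpha)$. Call the resulting map $G$, denote its cubes by $D$, and put $F:=G^{-1}$. Thus
\[
r\approx\tau_0^\alpha,\qquad \ell_2\approx\min_i\ell_i\approx\tau_0,\qquad v\ell_1^2\approx\tau_0^{\alpha\kappa(\beta,\alpha)}.
\]
On each box $G(D)$, the map $F$ stretches the second coordinate by $\lambda:=r/\ell_2$. Choose a dyadic $h\approx\tau_0$ such that
\begin{equation}\label{eq:h}
h\leq\min_i\ell_i/100,\qquad nh^d(\lambda h)^2\leq1,
\end{equation}
and set
\[
q:=\lceil\log n\rceil,\qquad \nu:=\lambda h/q,\qquad \delta:=\nu/q^4.
\]
Note that $\nu\leq r$ and $\delta\approx r$.

\medskip\noindent\underline{Step 1 -- The ripple:} Let $\chi:\RR\to[0,1]$ be smooth, equal to $1$ on $[-1/8,1/8]$, and supported in $[-1/4,1/4]$, with $\|\chi^{(j)}\|_\infty\leq(Aq)^j$ for $j\leq q$. Here $A$ is an absolute constant. This standard cutoff is obtained by convolving the indicator of $[-3/16,3/16]$ with $q$ copies of a fixed smooth density rescaled to $[-1/(16q),1/(16q)]$, and placing each derivative on a different copy. Writing $c^D$ for the center of $D$, define on $\RR^d$
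\[
E(y):=\sum_D\prod_{i=1}^d\chi\Big(\frac{y_i-c^D_i}{r}\Big),\qquad w(y):=\eta\delta E(y)\cos(y_2/\delta).
\]
The function $w$ is supported in $\bigcup_DD[1/2]$ and is $2\eta$-Lipschitz. For $\theta\in\{-1,1\}$, put $S_\theta:=\id+\theta we_1$.

\medskip\noindent\underline{Step 2 -- The random warp:} Let $Z$ be the set of points of $h\mathbb{Z}^d$ in $\bigcup_DG(D)[3/4]$. For $z\in Z$ let $\psi_z(x):=\prod_i(1-|x_i-z_i|/h)_+$. By \eqref{eq:h}, these functions are supported in $\bigcup_DG(D)[7/8]$, and
\begin{equation}\label{eq:unity}
\sum_{z\in Z}\psi_z=1\quad\text{on }U:=\bigcup_DG(D)[5/8].
\end{equation}
Let $V=(V_z)_{z\in Z}$ have i.i.d.\ $N(0,\nu^2)$ entries. Write $V(x):=\sum_zV_z\psi_z(x)$ and $\phi_V(x):=x+\lambda^{-1}V(x)e_2$. Define
\begin{equation}\label{eq:hyp}
f_{\theta,V}(x):=F(x)+V(x)e_2+\theta\mathbf{1}_U(x)\,w\big(F(x)+V(x)e_2\big)e_1.
\end{equation}

The event $\Omega:=\{\max_z|V_z|\leq\eta\lambda h\}$ has probability at least $1-2h^{-d}e^{-\eta^2q^2/2}$, which tends to $1$. On $\Omega$, the map $\phi_V-\id$ is bounded by $\eta h$ and is $2d\eta$-Lipschitz. So $\phi_V$ preserves every box $G(D)$, and $F(\phi_V(x))=F(x)+V(x)e_2$. Also, $w(F(\phi_V(x)))\neq0$ forces $\phi_V(x)\in G(D)[1/2]$ for some $D$, and hence $x\in U$. Therefore, on $\Omega$,
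\[
f_{\theta,V}=S_\theta\circ F\circ\phi_V\in\cH_{\alpha,\beta}.
\]

\noindent\underline{Step 3 -- Separation:} The map $\phi_V$ preserves the first coordinate. So on $\Omega$ the first coordinate of $f_{\theta,V}^{-1}$ is $u_\theta:=G_1\circ S_\theta^{-1}$, which does not depend on $V$. Since $E=1$ on $D[1/4]$, for $y\in D[1/8]$ we have
\[
S_\theta^{-1}(y)=y-\theta\eta\delta\cos(y_2/\delta)e_1,\qquad
|u_1(y)-u_{-1}(y)|=\frac{2\eta\delta\ell_1}{r}|\cos(y_2/\delta)|.
\]
As $\delta/r\to0$, the average of $\cos^2(y_2/\delta)$ over $D[1/8]$ is at least $1/3$. Thus
\begin{equation}\label{eq:sep}
\|u_1-u_{-1}\|_2^2\gtrsim v\ell_1^2(\delta/r)^2\approx\tau_0^{\alpha\kappa(\beta,\alpha)}.
\end{equation}

\noindent\underline{Step 4 -- Testing:} Let $\PP_\theta$ be the law of the data under the regression function \eqref{eq:hyp}, averaged over the Gaussian vector $V$. The following lemma is proved in Appendix \ref{app:hide}.

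\begin{lemma}[The sign is hidden]\label{lem:hide}
The total variation distance between $\PP_1$ and $\PP_{-1}$ tends to zero.
\end{lemma}

Conditioning $V$ on $\Omega$ changes each law by $o(1)$ in total variation and yields two priors on $\cH_{\alpha,\beta}$. Given an estimator $\hat g$, guess the sign $\theta$ for which $u_\theta$ is closer to $\hat g_1$ in $L^2$. By the lemma, the average error probability of this guess is at least $1/2-o(1)$. When it errs, $\|\hat g-f^{-1}\|_2\geq\|u_1-u_{-1}\|_2/2$. Hence $\Ri\gtrsim\|u_1-u_{-1}\|_2^2$, and \eqref{eq:sep} gives the lower bound.

\subsubsection{The bi-Lipschitz case}\label{app:lip}

Let $f,f'\in\cH_{1,1}$ have inverses $g,g'$. With $x=g'(y)$,
\[
|g'(y)-g(y)|=|g(f(x))-g(f'(x))|\leq L|f(x)-f'(x)|.
\]
Since $f'$ increases volumes by a factor of at most $L^d$, it follows that
\begin{equation}\label{eq:lip}
\|g'-g\|_2^2\leq L^{d+2}\|f'-f\|_2^2.
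\end{equation}
The same holds with the maps and their inverses exchanged.

The histogram estimator with cells of side of order $n^{-1/(2+d)}$ has risk $O(n^{-2/(2+d)})$ for Lipschitz regression functions \citep[Theorem 4.3]{gyorfi}. Replace it by the first member of a fixed dense sequence in $\cH_{1,1}$ whose $L^2$ distance to it is within $1/n$ of the infimum. Its $L^2$ error at most doubles, up to an additive $1/n$. By \eqref{eq:lip}, this estimator attains both upper bounds.

The argument of Appendix \ref{app:forward}, with $F=\id$, $v=\lambda=1$ and $h\asymp\tau_0$, gives $\Rf\gtrsim n^{-2/(2+d)}$. Finally, projecting any estimator of the inverse onto $\cH_{1,1}$ in the same way and inverting it shows that $\Rf\lesssim\Ri+n^{-2}$. This gives the lower bound on $\Ri$. \qed

\subsection{Proof of Lemma \ref{lem:hide}}\label{app:hide}

We first write the likelihood as an average over sparse random sets of grid cells. These sets break into small clusters. On each cluster, a Gaussian shift of the warp averages out the ripple. We call a quantity \emph{negligible} if it is $O(n^{-K})$ for every fixed $K$.

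\medskip\noindent\underline{Step 1 -- Conditioning:} Call the dyadic cubes of side $h$ \emph{cells}. Since $\alpha>0$, the quantity $nh^d$ grows polynomially in $n$. So there are at most $n$ cells and, with probability tending to one, each contains at most $2c_0nh^d$ design points. Condition on such a design and on coordinates $2,\dots,d$ of all responses. The law of these variables does not depend on $\theta$, and all bounds below are uniform in their values.

By \eqref{eq:hyp}, the second coordinates are linear Gaussian observations of $V$. The conditional law of $V$ is therefore Gaussian, with precision matrix
\[
\Lambda=\nu^{-2}I+\sigma^{-2}\sum_{i=1}^n\psi(X_i)\psi(X_i)^\top,\qquad \psi:=(\psi_z)_{z\in Z}.
\]
From now on, expectations over $V$ refer to this law. Given $V$, the remaining observations $W_i:=(Y_{i,1}-F_1(X_i))/\sigma$ are independent with laws $N(\theta M_i,1)$, where
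\[
M_i:=\sigma^{-1}\mathbf{1}_U(X_i)\,w\big(F(X_i)+V(X_i)e_2\big).
\]
We have $|M_i|\leq\delta/\sigma$. By \eqref{eq:h}, every cell $C$ satisfies
\begin{equation}\label{eq:snr}
N_C\delta^2/\sigma^2\lesssim q^{-10}.
\end{equation}
In the rest of this proof, $L^1$ and $L^2$ refer to the standard Gaussian law of $W$. Put
\[
B_C^\theta:=\exp\sum_{i:X_i\in C}\big(\theta M_iW_i-M_i^2/2\big).
\]
It suffices to show that
\begin{equation}\label{eq:goal}
\Big\|\EE_V\prod_CB_C^{1}-\EE_V\prod_CB_C^{-1}\Big\|_{L^1}\longrightarrow0.
\end{equation}

\noindent\underline{Step 2 -- Percolation:} Let $p:=e^{-2}3^{-d}$ and write $B_C^\theta=1-p+pK_C^\theta$. For fixed $V$, the function $K_C^\theta$ has mean one and is at least $-1/p$. It is negative only when $B_C^\theta<1-p$. By \eqref{eq:snr} and the Gaussian tail bound, this has probability at most $\exp(-cq^{10})$ for some $c>0$. So $\|K_C^\theta\|_{L^1}-1$ is negligible, uniformly in $V$. Different cells involve disjoint coordinates of $W$. Consequently, any product of these functions over distinct cells, with any choice of signs, has $L^1$ norm at most $2$.

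Let $R$ contain each cell independently with probability $p$. Then
\[
\prod_CB_C^\theta=\EE_R\prod_{C\in R}K_C^\theta.
\]
Call two cells adjacent if they share a vertex, and call the connected components of $R$ \emph{clusters}. The adjacency graph has degree less than $3^d$, so at most $(e3^d)^m$ connected sets of size $m$ contain a given cell. The probability that some cluster has at least $2q$ cells is thus at most $n(e3^dp)^{2q}\leq1/n$. Such sets $R$ contribute at most $4/n$ to \eqref{eq:goal}.

Fix any other $R$. Change the sign from $1$ to $-1$ on one cluster at a time. There are at most $n$ clusters, so it suffices to show that each change has a negligible effect, in $L^1$, on the expectation over $V$ of the product.

\medskip\noindent\underline{Step 3 -- Shifting one cluster:} Fix a cluster $\Gamma$. Let $u\in\{0,1\}^Z$ indicate the points of $Z$ that are vertices of its cells. There are $O(q)$ of them. The function $u^\top\psi$ takes values in $[0,1]$ and vanishes outside $O(q)$ cells. Hence
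\[
u^\top\Lambda u\lesssim q\nu^{-2}+qnh^d\lesssim q\nu^{-2}.
\]
Define
\[
T:=\frac{u^\top\Lambda(V-\EE V)}{u^\top\Lambda u},\qquad V^\perp:=V-Tu.
\]
These are jointly Gaussian and uncorrelated, hence independent. Also $\mathrm{Var}(T)=(u^\top\Lambda u)^{-1}\gtrsim\nu^2/q$.

Condition on $V^\perp$. Other clusters share no vertex with $\Gamma$, so their factors do not depend on $T$. They involve other coordinates of $W$, and their product has $L^1$ norm at most $2$. Expand the product of $K_C^\theta=(B_C^\theta-1+p)/p$ over $\Gamma$. The absolute values of the coefficients sum to at most $(2/p)^{2q}=n^{O(1)}$. It is therefore enough to show that
\begin{equation}\label{eq:cluster}
\Big\|\EE_T\Big[\prod_{C\in\Gamma'}B_C^{1}-\prod_{C\in\Gamma'}B_C^{-1}\Big]\Big\|_{L^2}^2
\end{equation}
is negligible, uniformly in $V^\perp$ and $\Gamma'\subseteq\Gamma$.

Let $I$ index the design points in the cells of $\Gamma'$. By \eqref{eq:snr}, $\#I\cdot\delta^2/\sigma^2\leq1$. If $i\in I$ and $X_i\in U$, then \eqref{eq:unity} gives $V(X_i)=V^\perp(X_i)+T$. So for every $i\in I$ we can write
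\[
M_i=\frac{\eta\delta}{\sigma}E_i(T)\cos\Big(\frac{T+c_i}{\delta}\Big),\qquad \|E_i^{(j)}\|_\infty\leq(Aq/r)^j\quad(0\leq j\leq q),
\]
with a constant $c_i$. Here $E_i$ is the restriction of $E$ to a line parallel to $e_2$, or zero if $X_i\notin U$.

\medskip\noindent\underline{Step 4 -- Odd moments:} The $L^2$ inner product of the Gaussian likelihood ratios with means $M$ and $M'$ is $e^{\langle M,M'\rangle}$. Let $M'$ be an independent copy of $M=(M_i)_{i\in I}$. Then \eqref{eq:cluster} equals
\begin{equation}\label{eq:moments}
4\,\EE\sinh\langle M,M'\rangle
=4\sum_{k\text{ odd}}\frac1{k!}\sum_{i_1,\dots,i_k\in I}\big(\EE_T[M_{i_1}\cdots M_{i_k}]\big)^2
\leq4\sum_{k\text{ odd}}\frac{\omega_k^2}{k!},
\end{equation}
where
\[
\omega_k:=\max_{i_1,\dots,i_k\in I}\Big|\EE_T\prod_{l=1}^kE_{i_l}(T)\cos\Big(\frac{T+c_{i_l}}\delta\Big)\Big|\leq1.
\]
For odd $k$, the product of the cosines is an average of complex exponentials in $T$ of modulus one. Their frequencies are odd multiples of $1/\delta$, and so are at least $1/\delta$ in absolute value.

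Let $\pi$ be the density of $T$. The $j$th Hermite polynomial has second moment $j!$ under the standard Gaussian law. Thus, for $j\leq q$ and a constant $A'$,
\[
\int|\pi^{(j)}|\leq\sqrt{j!}\;\mathrm{Var}(T)^{-j/2}\leq(A'q/\nu)^j.
\]
Integrate by parts $q$ times and apply Leibniz's rule to $\pi\prod_lE_{i_l}$. For odd $k\leq q$, this gives
\[
\omega_k\leq\delta^q\Big(\frac{Akq}{r}+\frac{A'q}{\nu}\Big)^q\leq\Big(\frac{A+A'}{q^2}\Big)^q\leq q^{-q},
\]
where we used $r\geq\nu$ and $\delta=\nu/q^4$. The right side of \eqref{eq:moments} is therefore $O(q^{-2q}+1/q!)$. This is negligible because $q=\lceil\log n\rceil$, and \eqref{eq:goal} follows. \qed

\end{document}
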